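\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Strong consistency in the generalised newsvendor model by scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the generalised newsvendor model, shortage and excess are charged in proportion to their $m$-th powers. The main theorem of Ghosh and Mukhoti states that the solution of the sample first order condition converges almost surely to the optimal order quantity. We deduce this from a one-line inequality. Because demand is non-negative, the ratio of the estimated to the true order quantity, raised to the power $m-1$, lies between $1$ and a ratio of two sample means with the same positive expectation. The strong law of large numbers, used at a single inventory level, finishes the proof. No argument with neighbourhoods, compactness or convexity is needed. Uniqueness of both order quantities, a hypothesis of the original theorem, becomes a consequence. The same inequality gives an error bound of order $n^{-1/2}$.
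\end{abstract}

\section{Introduction}
A newsvendor stocks a perishable good before seeing the demand, and then pays for whatever is left over or missing. When a large mismatch does disproportionate harm, linear charges are inadequate. \citet{gerchak} treated convex shortage costs, and \citet{gsm} charged both kinds of mismatch by a power $m$. \citet{gm} estimated the optimal order quantity of the latter model without a parametric assumption on demand. Their main result (Theorem~3.6, with three corollaries on multiple roots) is the strong consistency of this estimator. Their argument uses the extreme value theorem outside a neighbourhood of the optimum. It also evaluates a pointwise limit at the random estimator, a step which needs further justification.

The optimal order quantity is known in statistics as an expectile when $m=2$ \citep{newey} and as an $L_m$-quantile in general \citep{chen,bellini}. The shortest earlier proof of consistency that we know for general $m$ is the sign change argument of \citet{huber}; see also \citet[Section~7.2.1]{serfling} and \citet[Lemma~5.10]{vdv}. \citet[proof of Theorem~2]{holzmann} write it out for expectiles. One shows that the population estimating function has strictly opposite signs at distance $\epsilon$ on the two sides of the optimum, transfers these signs to the sample by the strong law, traps the root by monotonicity, and lets $\epsilon$ decrease to zero along a sequence. Proofs by convexity \citep{haberman,hjort} likewise separate the optimum from the boundary of each of its neighbourhoods. \citet{ferger} turns the sign change argument into exponential tail bounds.

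For a strongly convex loss there is a standard shortcut, which bounds the estimation error by the sample gradient at the true optimum \citep[see, for example,][Lemma~A.1]{areces}. This covers $m=2$. For $m>2$ the loss is not strongly convex. The shortcut then requires a separate uniform convexity inequality for powers, and it bounds only the $(m-1)$-th power of the error by the gradient.

In this paper we use a feature of inventory problems which these general methods leave aside: demand is non-negative. Multiplying the stock by $t\ge1$ therefore multiplies every leftover by at least $t$, and increases no shortage. This gives an explicit bracket for the estimator (Lemma~\ref{bracket}), and consistency follows at once (Theorem~\ref{main}). Apart from differentiation under the expectation, the only tool is the strong law of large numbers. Comparison by scaling is an old device in uniqueness proofs for positive operators \citep{kras}. Our lemma can also be read as an instance of the familiar fact that a fixed point of a non-increasing map lies between any point and its image; other fixed point equations are used by \citet{ha} to compute expectiles. We have not found this bracket, or the resulting proof of consistency, in earlier work.

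\section{Generalised newsvendor problem with power costs}
Let $X$ be the demand, with distribution function $G$, and let $C_e,C_s\in(0,\infty)$ be the excess and shortage cost coefficients. Write $u_+=\max(u,0)$. The expected cost of stocking $Q$ is
\[
\varphi_m(Q)=E\left[C_e(Q-X)_+^m+C_s(X-Q)_+^m\right].
\]
Here $m\ge2$ is an integer, and we put $p=m-1$. The case $m=1$, in which the hypothesis of the original theorem is never met, is treated in Section~\ref{linear}. We assume the following.
\begin{itemize}
\item[H1.] $X$ takes values in a fixed closed interval $\mathcal X\subseteq[0,\infty)$, possibly unbounded, and is not almost surely constant.
\item[H2.] $E[X^m]<\infty$.
\end{itemize}
An optimal order quantity is a minimiser of $\varphi_m$ over $\mathcal X$.

\citet{gm} take $\mathcal X$ to be the support of $X$, assume it compact, and require $G$ to be continuous and strictly increasing on $\mathcal X$. Such a support is an interval, since a continuous $G$ takes the same value at both ends of a gap. Their assumptions therefore imply H1 and H2.

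Up to the factor $m$, the marginal costs of excess and of shortage are
\[
A(Q)=C_e\,E\left[(Q-X)_+^p\right],\qquad B(Q)=C_s\,E\left[(X-Q)_+^p\right].
\]
The next statement is the usual first order condition, proved here for completeness.

\begin{theorem}\label{foc}
Under H1 and H2 an optimal order quantity exists, and every optimal order quantity $Q^*$ satisfies $A(Q^*)=B(Q^*)>0$.
\end{theorem}
\begin{proof}
For $|Q|\le K$, the derivative of the cost in $Q$ is bounded in absolute value by the integrable variable $m(C_e+C_s)(K+X)^p$. Hence $\varphi_m'=m(A-B)$ on $\mathbb R$. Since $\varphi_m(Q)\to\infty$ as $Q\to\infty$, a minimiser $Q^*$ over $\mathcal X$ exists. Replacing a real $Q$ by the nearest point of $\mathcal X$ increases neither excess nor shortage, so any such $Q^*$ minimises $\varphi_m$ over $\mathbb R$. Thus $A(Q^*)=B(Q^*)$. If both were zero, $X$ would equal $Q^*$ almost surely.
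\end{proof}

\section{Non-parametric estimation of the optimal order quantity}
Let $X_1,X_2,\ldots$ be independent copies of $X$, and define
\[
A_n(Q)=\frac{C_e}{n}\sum_{i=1}^n(Q-X_i)_+^p,\qquad
B_n(Q)=\frac{C_s}{n}\sum_{i=1}^n(X_i-Q)_+^p .
\]
We write the estimating equation as
\begin{equation}\label{est}
A_n(Q)=B_n(Q).
\end{equation}
It has no negative solution, because $A_n(Q)=0<B_n(Q)$ for $Q<0$. \citet{gm}, who assume $C_e\ne C_s$, use the form
\begin{equation}\label{ratio}
\frac{T_{1n}}{T_{2n}}=k_m,\qquad k_m=\frac{C_s}{C_e+(-1)^pC_s},
\end{equation}
where $T_{1n}=n^{-1}\sum_i(Q-X_i)^p\,\mathbb I(X_i\le Q)$ and $T_{2n}=n^{-1}\sum_i(X_i-Q)^p$. Their ``random polynomial'' is the binomial expansion of $T_{1n}-k_mT_{2n}$.

\subsection{Properties of $A_n$ and $B_n$}
We record two elementary facts.
\begin{itemize}
\item[P1.] Every solution of Eq.~\ref{ratio}, and every zero of $T_{1n}-k_mT_{2n}$, solves Eq.~\ref{est}. Conversely, if $C_e\neq C_s$, a solution of Eq.~\ref{est} with $A_n(Q)>0$ solves Eq.~\ref{ratio}.
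\item[P2.] For a fixed $q$, $A_n(q)\to A(q)$ and $B_n(q)\to B(q)$ almost surely.
\end{itemize}
For P1, note that $A_n=C_eT_{1n}$ and $B_n=C_s\,(T_{2n}-(-1)^pT_{1n})$, so that
\[
A_n-B_n=\bigl(C_e+(-1)^pC_s\bigr)\,(T_{1n}-k_mT_{2n}).
\]
In the converse, $k_mT_{2n}=T_{1n}>0$ permits division by $T_{2n}$. Property P2 is Kolmogorov's strong law: averages of independent, identically distributed, integrable variables converge almost surely to their mean.

\subsection{Consistency of the estimated order quantity}
The following lemma holds for every sample of non-negative numbers.

\begin{lemma}\label{bracket}
Let $Q$ solve Eq.~\ref{est}, and let $q$ satisfy $A_n(q)>0$, so that in particular $q>0$. Then
\[
(Q/q)^p\quad\text{lies between}\quad 1\quad\text{and}\quad B_n(q)/A_n(q),
\]
end points included.
\end{lemma}
\begin{proof}
Write $Q=tq$. If $t\ge1$, then $t(q-X_i)\le Q-X_i$ because $X_i\ge0$, and also $X_i-Q\le X_i-q$. Hence
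\[
t^pA_n(q)\le A_n(Q)=B_n(Q)\le B_n(q).
\]
If $0\le t\le1$, the inequalities involving $Q$ are all reversed.
\end{proof}

\begin{theorem}\label{main}
Assume H1 and H2. Let $Q^*$ be any optimal order quantity and, for each $n$, let $\hat Q_n^*$ be any solution of Eq.~\ref{est}. Then $\hat Q_n^*\to Q^*$ almost surely.
\end{theorem}
\begin{proof}
By P2 and Theorem~\ref{foc}, $A_n(Q^*)$ and $B_n(Q^*)$ almost surely tend to the same positive number. On this event, Lemma~\ref{bracket} applies with $q=Q^*$ for all large $n$ and gives $(\hat Q_n^*/Q^*)^p\to1$.
\end{proof}

In view of P1, this proves Theorem~3.6 of \citet{gm}, without using either of its uniqueness hypotheses. We next show that those hypotheses hold automatically.

\begin{corollary}\label{unique}
Eq.~\ref{est} has exactly one solution $\hat Q_n^*$ for every sample. Unless all observations are equal, $A_n(\hat Q_n^*)>0$ and $\min_iX_i<\hat Q_n^*<\max_iX_i$. Under H1 and H2, the equation $A(Q)=B(Q)$ also has exactly one solution, so the optimal order quantity is unique.
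\end{corollary}
\begin{proof}
If all observations equal $x$, the only solution is $x$. Otherwise the continuous function $A_n-B_n$ is negative at $\min_iX_i$ and positive at $\max_iX_i$, so it has a zero $q$ strictly between them. Then $A_n(q)=B_n(q)>0$, and Lemma~\ref{bracket} shows that every solution equals $q$.

If $A(q)=B(q)$, the common value is positive by H1, and the proof of Theorem~\ref{main} gives $\hat Q_n^*\to q$ almost surely. Hence $q=Q^*$.
\end{proof}

The sets of roots in Corollaries 3.6.1--3.6.3 of \citet{gm} are thus singletons, and those corollaries reduce to Theorem~\ref{main}. Since $\varphi_m$ is continuous, $\varphi_m(\hat Q_n^*)\to\varphi_m(Q^*)$ almost surely as well. The lemma also gives a rate.

\begin{corollary}\label{rate}
Assume H1 and $E[X^{2p}]<\infty$. Let $v$ be the sum of the squared coefficients of variation of $(Q^*-X)_+^p$ and $(X-Q^*)_+^p$. For every $n$ and $0<\delta<1$, with probability at least $1-v/(n\delta^2)$,
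\[
\frac{1-\delta}{1+\delta}\le\left(\frac{\hat Q_n^*}{Q^*}\right)^{p}\le\frac{1+\delta}{1-\delta}.
\]
In particular, $\hat Q_n^*-Q^*=O_P(n^{-1/2})$.
\end{corollary}
\begin{proof}
H2 holds because $2p\ge m$. The estimator is measurable, since $A_n-B_n$ is non-decreasing with a single zero and so $\{\hat Q_n^*\le q\}=\{A_n(q)\ge B_n(q)\}$. Put $c=A(Q^*)=B(Q^*)$. By Chebyshev's inequality, both $A_n(Q^*)/c$ and $B_n(Q^*)/c$ lie in $[1-\delta,1+\delta]$ with probability at least $1-v/(n\delta^2)$. Apply Lemma~\ref{bracket} with $q=Q^*$. For the last claim, take $\delta$ to be a large multiple of $n^{-1/2}$.
\end{proof}

\subsection{The linear case}\label{linear}
For $m=1$, Eq.~\ref{ratio} reads $G_n(Q)=k_1$, where $G_n$ is the empirical distribution function and $0<k_1<1$. Its solution set is either empty or a non-degenerate interval between two successive observations. The unique solution required by the original theorem therefore never exists, and Theorem~\ref{main} covers every case in which that theorem applies.

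The natural substitute is the classical consistency of sample quantiles. We recall its usual proof, for which we claim no simplification. Let $G$ be continuous and strictly increasing on $\mathcal X$, and choose any $\hat Q_n^*$ with $G_n(\hat Q_n^*-)\le k_1\le G_n(\hat Q_n^*)$; every solution of Eq.~\ref{ratio} qualifies. As before, $Q^*$ minimises $\varphi_1$ over $\mathbb R$, and $\varphi_1'=(C_e+C_s)(G-k_1)$ gives $G(Q^*)=k_1$. So $G(Q^*-1/j)<k_1<G(Q^*+1/j)$ for all integers $j\ge1$. Almost surely, for each $j$, the same inequalities hold for $G_n$ when $n$ is large, and they force $|\hat Q_n^*-Q^*|\le1/j$.

\section{Two demand distributions}
We apply the results to the distributions simulated by \citet{gm}, with $m\ge2$ and $\lambda=C_e/C_s\neq1$. Both are continuous. By Corollary~\ref{unique} and P1, for $n\ge2$ Eq.~\ref{ratio} has exactly one solution with probability one, whatever the parity of $m$, and this solution is positive. The values below one in Tables 1 and 2 of that paper therefore cannot be probabilities that the equation has a solution.

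\subsection{Uniform demand}
For $Unif(0,1)$ demand, $A(Q)=C_eQ^m/m$ and $B(Q)=C_s(1-Q)^m/m$ on $[0,1]$. This gives the formula $Q^*=1/(1+\lambda^{1/m})$ of \citet{gsm}. The second moments of $(Q-X)_+^p$ and $(X-Q)_+^p$ are $Q^{2m-1}/(2m-1)$ and $(1-Q)^{2m-1}/(2m-1)$, so Corollary~\ref{rate} holds with
\[
v=\frac{m^2}{(2m-1)\,Q^*(1-Q^*)}-2 .
\]

\subsection{Exponential demand}
The $Exp(1)$ distribution has unbounded support, so it lies outside the original theorem. It satisfies H1 with $\mathcal X=[0,\infty)$ and has moments of all orders. Both Theorem~\ref{main} and Corollary~\ref{rate} apply to it.

\section{Discussion}
Our proof of consistency consists of the first order condition, the inequality in Lemma~\ref{bracket}, and the strong law at $Q^*$. The sign change argument also uses the first order condition, a monotone comparison and the strong law. Its other two steps are absent here: we never show that the population equation separates $Q^*$ from other inventory levels, and we never combine null sets over a shrinking family of neighbourhoods. The estimator is squeezed directly by one explicit sequence, which also yields uniqueness and the rate. The classical argument remains the more general one, since it needs neither non-negative data nor a power cost.

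Lemma~\ref{bracket} uses the exponent only on the excess side; of $B_n$ it uses only monotonicity. The proof therefore extends to unequal severities, a case raised at the end of \citet{gm}. For the cost $C_e(Q-X)_+^r+C_s(X-Q)_+^s$ with real $r,s>1$ and $E[X^{\max(r,s)}]<\infty$, take $p=r-1$,
\[
A(Q)=rC_e\,E\left[(Q-X)_+^{r-1}\right],\qquad B(Q)=sC_s\,E\left[(X-Q)_+^{s-1}\right],
\]
and let $A_n,B_n$ be the corresponding sample means. The expected cost has derivative $A-B$, and Theorem~\ref{foc}, Lemma~\ref{bracket}, Theorem~\ref{main} and Corollary~\ref{unique} hold with the same proofs.

\begin{thebibliography}{99}
\bibitem[Areces et~al.(2026)]{areces} F.~Areces, J.~Duchi and M.~Sommers. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883, 2026.

\bibitem[Bellini et~al.(2014)]{bellini} F.~Bellini, B.~Klar, A.~M\"uller and E.~Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance: Mathematics and Economics}, 54:41--48, 2014.

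\bibitem[Chen(1996)]{chen} Z.~Chen. Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. \emph{Statistics \& Probability Letters}, 29:107--115, 1996.

\bibitem[Ferger(2023)]{ferger} D.~Ferger. Supremal inequalities for convex M-estimators with applications to complete and quick convergence. arXiv:2311.17623, 2023.

\bibitem[Gerchak and Wang(1997)]{gerchak} Y.~Gerchak and S.~Wang. Liquid asset allocation using ``newsvendor'' models with convex shortage costs. \emph{Insurance: Mathematics and Economics}, 20:17--21, 1997.

\bibitem[Ghosh and Mukhoti(2021)]{gm} S.~Ghosh and S.~Mukhoti. Non-parametric generalised newsvendor model. arXiv:2106.15865, 2021.

\bibitem[Ghosh et~al.(2021)]{gsm} S.~Ghosh, M.~Sahare and S.~Mukhoti. A new generalized newsvendor model with random demand and cost mis-specification. In B.~K. Sinha and S.~B. Bagchi, editors, \emph{Strategic Management, Decision Theory and Decision Sciences}, chapter~14. Springer, 2021.

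\bibitem[Ha et~al.(2025)]{ha} T.~K.~L. Ha, A.~H. Hamel and D.~Kostner. Computing expectiles via fixed point iterations. arXiv:2509.00408, 2025.

\bibitem[Haberman(1989)]{haberman} S.~J. Haberman. Concavity and estimation. \emph{Annals of Statistics}, 17:1631--1661, 1989.

\bibitem[Hjort and Pollard(1993)]{hjort} N.~L. Hjort and D.~Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993. arXiv:1107.3806.

\bibitem[Holzmann and Klar(2016)]{holzmann} H.~Holzmann and B.~Klar. Expectile asymptotics. \emph{Electronic Journal of Statistics}, 10:2355--2371, 2016. arXiv:1509.06866.

\bibitem[Huber(1964)]{huber} P.~J. Huber. Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35:73--101, 1964.

\bibitem[Krasnosel'skii(1964)]{kras} M.~A. Krasnosel'skii. \emph{Positive Solutions of Operator Equations}. Noordhoff, 1964.

\bibitem[Newey and Powell(1987)]{newey} W.~K. Newey and J.~L. Powell. Asymmetric least squares estimation and testing. \emph{Econometrica}, 55:819--847, 1987.

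\bibitem[Serfling(1980)]{serfling} R.~J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

\bibitem[van~der Vaart(1998)]{vdv} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
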